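\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Idag}{\mathcal{I}^\dagger}
\newcommand{\Ps}{P^\star}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\title{The Sample Complexity of Weakly Revealing Sequential Teams and Games\\
Is Quadratic in the Information-Structural State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
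The information structure of a sequential decision-making problem singles out, at each time, a set of variables that separates the past from the future. Let $S$ bound the number of values of this information-structural state. Altabaa and Yang proved that an $\alpha$-weakly revealing team or game can be learned to accuracy $\epsilon$ from a number of episodes that scales as $S^7/(\alpha^6\epsilon^2)$. The sharpest known likelihood analysis gives $S^4/(\alpha^2\epsilon^2)$.

Under the same hypothesis, we prove a bound that scales as $S^2/(\alpha^2\epsilon^2)+S^3/(\alpha^2\epsilon)$. We also prove a lower bound of $S^2/(\alpha^2\epsilon^2)$, up to logarithms, for teams with constant alphabets and polylogarithmic horizon. This determines the joint dependence on $S$, $\alpha$ and $\epsilon$ for $\epsilon\le 1/S$. The upper bound involves no covering number. It rests on a calibration inequality: under any prior, Bayesian forecasts stay close to the unknown subspace spanned by the true predictions, with expected total squared distance $\mathcal O(S\log n)$ over $n$ rounds.
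\end{abstract}

\section{Introduction}

An \emph{information structure} records which earlier variables of a sequential system directly influence each later one. \citet{AY} made it part of the specification of a reinforcement learning problem through their partially-observable sequential teams (POSTs) and games (POSGs). They identified a set of variables that $d$-separates past observables from future ones and acts as a state. Their main result is that learning takes polynomially many episodes when this state is \emph{weakly revealing}: the matrix that maps it to the law of the next $m$ observables has least singular value at least $\alpha$.

The size $S$ of this state is their measure of statistical hardness, and it enters their bound to the seventh power. The analysis of \citet{CBM} lowers the exponent to four. One factor $S$ pays for exploration, one converts the singular value bound into an $\ell_1$ bound, and $S^2$ is the log-covering number of the model class. We show that the last factor can be removed and that the remaining $S^2$ cannot.

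\subsection{Overview of contributions and technical challenges}

\subsubsection*{An upper bound with quadratic leading term}

Corollary~\ref{cor:post} has the same hypothesis and conclusion as the sample complexity bound of \citet{AY}. The learner estimates the law of the observables in total variation under all policies at once. This yields near-optimal team policies and approximate equilibria. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Result & Episodes, up to logarithmic factors\\
\midrule
\citet{AY} & $(1+Q_A^2H/\alpha^2)\,S^7\,d\,XA^2Q_A^4H^5/(\alpha^4\eps^2)$\\
\citet{CBM}, applied to POSTs & $S^4\,XAQ_AH^4/(\alpha^2\eps^2)$\\
Corollary~\ref{cor:post}, every $\eps$ & $(S^3/\alpha^2+S^2d_0)\,XAQ_A^2H^3/\eps^2$\\
Corollary~\ref{cor:post}, $\eps\le H/S$ & $(S^2/\alpha^2+Sd_0)\,XAQ_A^2H^4/\eps^2$\\
Theorem~\ref{thm:lower} (lower bound) & $S^2/(\alpha^2\eps^2)$\\
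\bottomrule
\end{tabular}
\caption{$H$ is the horizon, $X$ the largest observable alphabet and $A$ the largest action alphabet. A window of length $m$ has at most $d$ values and $Q_A$ action sequences. The quantity $d_0\le d$ concerns only the last $m-2$ steps, and can be replaced by $1$ if the revealing bound holds there too. The second row uses the covering bound of \citet{AY}.}\label{tab}
\end{table}

Up to logarithms, our bound is never larger than the first row. Relative to the second row it saves a factor between $S$ and $S^2$, but it costs one more factor $Q_A$ and the additive term in $d_0$. The second row can therefore be smaller when $Q_A$ or $d_0$ is large compared with $S$. All our results concern episodes, not computation.

\subsubsection*{Calibration in place of covering numbers}

The conditional laws of the next few observables, one for each history, span a subspace of dimension at most $S$. Under the revealing condition, any process whose own predictions lie near these subspaces is close to the truth (Lemma~\ref{lem:res}). Nearness is Euclidean here, and Euclidean estimation of a distribution does not depend on the size of its support.

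The difficulty is that a history need never repeat. Predictions must be learned by regression on features of the history, and the right features are unknown. A uniform bound over all candidate features brings back the covering number. We instead draw the model from a prior and use the posterior forecasts as features. The outcome is then centered in two ways: at the forecast given the data, and at a point of the true subspace given the model. Lemma~\ref{lem:cal} plays these facts against each other, and already gives $S^3$. Averaging the forecasts over rounds removes another factor $S$ from the leading term. The minimax theorem then removes the prior.

\subsubsection*{A matching lower bound}

We pad one hidden bit with a uniformly random string, so that a signal of size about $\alpha/\sqrt S$ meets the singular value requirement. The learner must look for this signal in about $S$ places.

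\subsection{Related Work}

\textbf{Learning under partial observations.} The singular value condition is due to \citet{Jin} for one step and to \citet{LCSJ} for several. \citet{Zhan}, \citet{LNSJ} and \citet{CBM} extended optimistic likelihood methods to predictive state representations. To our knowledge, the best rate under this condition is that of \citet{CBM}. For POMDPs it is $\tO(S^2A^mH^2\beta/(\alpha^2\eps^2))$, where the log-covering number $\beta$ is quadratic in $S$. \citet{AY} build on the algorithm of \citet{HLY}, from which we take the elliptical bonus on predicted features. The telescoping argument in Lemma~\ref{lem:res} is standard in this line of work. Recent papers study other objectives, such as policy regret \citep{Arora} and finite-window policies \citep{JK}.

\textbf{Lower bounds.} \citet{CWXMB} proved a lower bound scaling as $S^{3/2}/(\alpha^2\eps^2)$ for multi-step revealing POMDPs. They use an $\ell_1$-type revealing constant and at least $S$ observations, and their bound also grows with the alphabets. Like theirs, our construction places a tree of choices before a combination lock \citep{KAL}. The padding, and the way the state is read out through a constant alphabet, are specific to our setting.

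\textbf{Statistical tools.} Euclidean moment estimation underlies spectral learning \citep{HKZ}, and \citet{HDG} treat features of the history as instrumental variables. The calibration of Bayesian forecasts goes back to \citet{Dawid}. The potential in Lemma~\ref{lem:cal} is that of online ridge regression \citep{AW,Vovk,APS}, started at the identity map. We also use optimal design \citep{KW}, robust estimation under a regularized design \citep{CJK}, the martingale method of \citet{Pinelis}, minimax duality as in \citet{BDKP}, and confidence boosting in metric spaces \citep{HS}.

\subsection{Notation}

We write $\|v\|$ for the Euclidean norm, $\|v\|_U^2=v^\top Uv$, and $\preceq$ for the semidefinite order. The notation $\tO$ hides polylogarithmic factors in the problem parameters, $1/\eps$ and $1/\delta$.

\section{Generic Sequential Decision-Making Problems and Prediction Subspaces}

\subsection{Generic Sequential Decision-Making Problems}

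An episode consists of variables $x_1,\dots,x_H$ in finite alphabets $\mathbb X_h$. Each is an observation or an action, in an arbitrary fixed order. Let $\bbH_h=\prod_{s\le h}\mathbb X_s$ be the histories and $\mathbb F_h=\prod_{s>h}\mathbb X_s$ the futures. A \emph{model} $P$ and a \emph{policy} $\pi$ give a history $\tau\in\bbH_h$ the weights
\[
P(\tau)=\prod_{s\le h,\ \text{observation}}P(x_s\mid x_{1:s-1}),\qquad
\pi(\tau)=\prod_{s\le h,\ \text{action}}\pi(x_s\mid x_{1:s-1}).
\]
The probability of $\tau$ is $\pi(\tau)P(\tau)$. Viewed as weight functions, the models form a compact convex set, and so do the policies. Every policy is a mixture of deterministic ones. In each episode the learner runs a policy of its choice in the unknown model $\Ps$ and sees the trajectory.

For $g:\mathbb F_h\to\R$, let
\[
\|g\|_\Pi=\max_\pi\sum_{\omega\in\mathbb F_h}\pi(\omega)|g(\omega)|,
\]
where $\pi$ ranges over policies for the steps after $h$. This norm equals $\sum_x\|g(x,\cdot)\|_\Pi$ if step $h+1$ is an observation, and $\max_x\|g(x,\cdot)\|_\Pi$ if it is an action. In particular, $\|P-\Ps\|_\Pi$ is the largest $\ell_1$ distance between the two trajectory laws under a common policy.

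The marginal $g|_e$ is obtained by fixing the actions after step $e$ to default values and summing over the observations after step $e$.

\subsection{Prediction Subspaces}

Let $\calV_h=\operatorname{span}\{\Ps(\tau,\cdot):\tau\in\bbH_h\}\subset\R^{\mathbb F_h}$. Fix window ends $e_1\le\dots\le e_H=H$ with $e_h\ge h$, and put $e_0=e_1$.

\begin{assumption}[Euclidean conditioning]\label{ass:euc}
There are $r,\Lambda\ge1$ such that, for $1\le h\le H$, $\dim\calV_h\le r$ and
\[
\|g\|_\Pi\le\Lambda\,\big\|g|_{e_h}\big\|\qquad\text{for all }g\in\calV_h .
\]
\end{assumption}

For $0\le h<H$, the \emph{extended window} is $\mathbb W_h=\prod_{h<s\le e_{h+1}}\mathbb X_s$. Let $Q_h$ be its number of action sequences. Let $O_h$ be the larger of the numbers of observation sequences in the intervals $(h,h+1]$ and $(e_h,e_{h+1}]$, where an interval without observations counts as one. Put
\[
W=\max_hO_hQ_h^2 .
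\]
The \emph{prediction feature} of $\tau\in\bbH_h$ in a model $P$ is the conditional law of the extended window under uniform actions:
\[
y^P(\tau)=\frac{P(\tau,\cdot)|_{e_{h+1}}}{Q_hP(\tau)}\in\R^{\mathbb W_h},
\]
with $y^P(\tau)=0$ if $P(\tau)=0$. The product $P(\tau)y^P(\tau)$ is linear in $P$.

The \emph{prediction subspace} $L_h=\{g|_{e_{h+1}}:g\in\calV_h\}$ is the span of the true features. Its dimension is at most $r$. Let $N_h$ be the orthogonal projector onto $L_h^\perp$, and define
\[
\Res_h(P)=\max_\pi\sum_{\tau\in\bbH_h}\pi(\tau)P(\tau)\,\|N_hy^P(\tau)\| .
\]

\begin{lemma}[Small residuals imply accuracy]\label{lem:res}
If $\Ps$ satisfies Assumption~\ref{ass:euc}, then every model $P$, of any rank, satisfies
\[
\|P-\Ps\|_\Pi\le4\Lambda\sqrt W\sum_{h=0}^{H-1}\Res_h(P).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:res}.\end{proof}

\section{Information Structure}

We recall the setting of \citet{AY}. A POST is a finite sequence of system variables and actions. Each system variable is drawn from a kernel given its information set, a specified set of earlier variables. Each action is chosen from its own information set, which contains only observable variables. Summing out the unobserved variables gives a model $\Ps$ on the $H$ observables. The reward is a known function of the observables with values in $[0,1]$.

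Delete the edges into actions from the graph of the information structure. The \emph{information-structural state} $\Idag_h$ is a minimal set of variables, occurring no later than $x_h$, that $d$-separates $x_{1:h}$ from $x_{h+1:H}$ in this graph. Let $\mathbb I_h^\dagger$ be its set of joint values, and let $S=\max_h|\mathbb I_h^\dagger|$. The proof of Theorem~1 of \citet{AY} gives the factorization
\begin{equation}\label{eq:factor}
\Ps(\tau,\omega)=\sum_{i\in\mathbb I_h^\dagger}c_i(\tau)\,\Ps(\omega\mid i),\qquad\tau\in\bbH_h,\ \omega\in\mathbb F_h,
\end{equation}
where each $\Ps(\cdot\mid i)$ is a model for the steps after $h$.

Fix $1\le m\le H$ and take $e_h=\min\{h+m,H\}$ for $h\ge1$. Let $G_h$ be the matrix with columns $\Ps(\cdot\mid i)|_{e_h}$, $i\in\mathbb I_h^\dagger$.

\begin{assumption}[$\alpha$-robustly $m$-step weakly revealing; \citealp{AY}]\label{ass:rev}
The singular value bound $\sigma_{|\mathbb I_h^\dagger|}(G_h)\ge\alpha$ holds for $1\le h\le H-m+1$.
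\end{assumption}

Let $O$ and $A$ be the sizes of the largest observation and action alphabets, and let $X=\max\{O,A\}$. Let $Q_A$ be the largest number of action sequences in $m$ consecutive observables. Let $d_0$ be the number of observation sequences in the last $m-2$ observables. If $m\le2$, or if the singular value bound holds for all $h<H$, set $d_0=1$.

\begin{proposition}\label{prop:post}
Assumption~\ref{ass:rev} implies Assumption~\ref{ass:euc} with $r=S$ and $\Lambda^2=S/\alpha^2+d_0$. Moreover, $W\le\max\{O,A^2\}Q_A^2$.
\end{proposition}
\begin{proof}
By \eqref{eq:factor}, every $g\in\calV_h$ has the form $\sum_ic_i\Ps(\cdot\mid i)$. Thus $\dim\calV_h\le S$ and $g|_{e_h}=G_hc$. Wherever the singular value bound holds,
\[
\|g\|_\Pi\le\|c\|_1\le\sqrt S\,\|c\|\le\sqrt S\,\|G_hc\|/\alpha .
\]
At every other $h$ we have $e_h=H$, and a deterministic policy is consistent with at most $d_0$ futures. Cauchy--Schwarz gives $\|g\|_\Pi\le\sqrt{d_0}\,\|g\|$.

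Each interval $(e_h,e_{h+1}]$ has at most one step, so $O_h\le O$. If $O_h>1$, the extended window begins or ends with an observation, and hence $Q_h\le Q_A$. Otherwise $O_h=1$ and $Q_h\le AQ_A$.
\end{proof}

\section{Characterizing the Sample Complexity of Weakly Revealing Teams}

\subsection{Upper bound}

We first describe a procedure that is given a finitely supported prior $\mu$ on models.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Averaged posterior forecasts.} Set $U_{0,h}=2I$ for $0\le h<H$. For $k=1,\dots,n$:
\begin{enumerate}
\item Let $P_k$ be the posterior mean of the model given rounds $1,\dots,k-1$. Write $y_k=y^{P_k}$ and
\[
\Sigma_{k,h}(\pi)=\sum_{\tau\in\bbH_h}\pi(\tau)P_k(\tau)\,y_k(\tau)y_k(\tau)^\top .
\]
\item For each $h=0,\dots,H-1$:
\begin{enumerate}
\item Let $\pi_{k,h}$ be the equal mixture of a maximizer of $\tr(U_{k-1,h}^{-1}\Sigma_{k,h}(\pi))$ and a maximizer of $\log\det(I/n+\Sigma_{k,h}(\pi))$.
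\item Run one episode, following $\pi_{k,h}$ through step $h$ and acting uniformly afterwards. Let $\tau_{k,h}$ be its history at step $h$.
\item Set $U_{k,h}=U_{k-1,h}+y_k(\tau_{k,h})y_k(\tau_{k,h})^\top$.
\end{enumerate}
\end{enumerate}
Return $\bar P=\frac1n\sum_{k=1}^nP_k$.
\end{minipage}}
\end{center}

A posterior mean can have very large rank, so the usual elliptical potential argument does not apply to its features. The next lemma shows that they nevertheless behave like vectors in dimension $r$. Throughout, let
\[
\rho=4r\big(1+\log(1+n)\big),\qquad q=\log(3|\bbH_H|)\le\log3+H\log X .
\]

\begin{lemma}[Calibration]\label{lem:cal}
Let $L\subset\R^D$ be a random subspace of dimension at most $r$, and let $N$ be the orthogonal projector onto $L^\perp$. Let $z_1,\dots,z_n$ be adapted to a filtration $(\calE_k)$, with $\|z_k\|\le1$ and $\E[Nz_k\mid\calE_{k-1},L]=0$. Put
\[
f_k=\E[z_k\mid\calE_{k-1}],\qquad U_k=2I+\sum_{i\le k}f_if_i^\top,\qquad R=\sum_{k=1}^n\|Nf_k\|^2 .
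\]
Then, for every $D$,
\[
\E R\le\rho,\qquad\E\log\det(U_n/2)\le\rho/2,\qquad\E\sum_{k=1}^n\|f_k\|^2_{U_{k-1}^{-1}}\le\rho .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cal}.\end{proof}

\begin{proposition}[Bayes risk]\label{prop:bayes}
Suppose the models in the support of $\mu$ satisfy Assumption~\ref{ass:euc}, and any two are within $\Delta$ in $\|\cdot\|_\Pi$. If $\Ps\sim\mu$, then Algorithm~1 satisfies
\[
\E\|\bar P-\Ps\|_\Pi\le\frac{4\Lambda\sqrt W\,H}{\sqrt n}\,
\min\Big\{2\rho,\ 45\sqrt{\rho q}+2\rho\sqrt\Delta\Big\}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:bayes}.\end{proof}

Since the bound holds for every prior, the minimax theorem gives a learner that attains it in the worst case. Applying this repeatedly to classes of shrinking diameter yields the main theorem.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a known set of models that satisfy Assumption~\ref{ass:euc} with common windows and parameters. For $\eps,\delta\in(0,1)$, there is a learner that uses
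\[
\tO\left(r\Lambda^2WH^3\left(\frac{\min\{r,H\}}{\eps^2}+\frac r\eps\right)\right)
\]
episodes and, for every $\Ps\in\Theta$, returns $\hat P\in\Theta$ with $\|\hat P-\Ps\|_\Pi\le\eps$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}\label{cor:post}
For POSTs that satisfy Assumption~\ref{ass:rev},
\begin{equation}\label{eq:rate}
\tO\left(S\left(\frac S{\alpha^2}+d_0\right)\max\{O,A^2\}\,Q_A^2H^3
\left(\frac{\min\{S,H\}}{\eps^2}+\frac S\eps\right)\right)
\end{equation}
episodes suffice to find, with probability at least $1-\delta$, a model with $\|\hat P-\Ps\|_\Pi\le\eps$ and an $\eps$-optimal team policy.
\end{corollary}
\begin{proof}
The model is given by Proposition~\ref{prop:post} and Theorem~\ref{thm:main}. Two laws at $\ell_1$ distance at most $\eps$ give a $[0,1]$-valued reward expectations within $\eps/2$. Hence a policy that is optimal for $\hat P$, among those allowed by the information structure, is $\eps$-optimal for $\Ps$.
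\end{proof}

Each column of $G_h$ has squared norm at most $Q_A$, so $\alpha^2\le Q_A$. Together with $d_0\le d$, this shows that \eqref{eq:rate} is at most the first row of Table~\ref{tab}, up to logarithms.

\subsection{Lower bound}

The leading term is necessary even for the easier task of optimizing one known reward.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $S\ge32$, $0<\alpha\le c/\log^3S$ and $0<\eps\le1/24$. There is a family of POSTs with a common information structure and reward such that
\[
\max_h|\mathbb I_h^\dagger|\le S,\qquad O=8,\qquad A=Q_A=2,\qquad H\le C\log S\,\log(S/\alpha),
\]
and $\sigma_{|\mathbb I_h^\dagger|}(G_h)\ge\alpha$ for all $1\le h\le H$. Any learner that returns an $\eps$-optimal policy with probability at least $3/4$ on every member, within $K$ episodes, has
\[
K\ge\frac{c\,S^2}{\alpha^2\eps^2H^2\log^2S}.
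\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For POSTs with these parameters, \eqref{eq:rate} is $\tO(S^2/(\alpha^2\eps^2)+S^3/(\alpha^2\eps))$. Their minimax sample complexity is therefore $S^2/(\alpha^2\eps^2)$, up to logarithms, whenever $\eps\le1/S$.

\section{Extension to the Game Setting}

A POSG has the dynamics of a POST, with the actions divided among players who each have a reward in $[0,1]$. As in \citet{AY}, learning is by self-play.

\begin{corollary}
For POSGs that satisfy Assumption~\ref{ass:rev}, the number of episodes in \eqref{eq:rate} suffices to find an $\eps$-approximate Nash or coarse correlated equilibrium with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The learner of Theorem~\ref{thm:main} does not use rewards. Run it, and return an exact equilibrium of the finite game with dynamics $\hat P$, in mixtures of deterministic policies. The equilibrium and each unilateral deviation induce policies on the observables. Their values under $\hat P$ and $\Ps$ differ by at most $\eps/2$, so no deviation gains more than $\eps$.
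\end{proof}

\section{Conclusion}

Under the weakly revealing condition, the size of the information-structural state enters the leading term of the minimax sample complexity with exponent exactly two. Three questions remain open. For constant $\eps$ our bounds place the exponent only between two and three. We have not determined the optimal dependence on the horizon, the alphabets, $Q_A$ or $d_0$. Finally, our worst-case learner comes from the minimax theorem, and we do not know whether its rate is attainable with a planning oracle and polynomial additional computation.

\appendix

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

If $g\in\calV_h$ and $x\in\mathbb X_{h+1}$, then $g(x,\cdot)\in\calV_{h+1}$. Apply Assumption~\ref{ass:euc} at step $1$ to each slice of $g\in\calV_0$. Since $e_0=e_1$, Cauchy--Schwarz gives $\|g\|_\Pi\le\Lambda\sqrt{O_0}\,\|g|_{e_0}\|$.

Thus $g\mapsto g|_{e_h}$ is injective on $\calV_h$ for every $0\le h\le H$. Let $J_h$ be the orthogonal projection onto its image, followed by its inverse. Then $J_h$ is linear, takes values in $\calV_h$, and satisfies
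\[
J_h(g|_{e_h})=g\quad(g\in\calV_h),\qquad
\|J_hv\|_\Pi\le\Lambda\|v\|\quad(h\ge1),\qquad
\|J_0v\|_\Pi\le\Lambda\sqrt{O_0}\,\|v\|.
\]
The map $J_H$ is the identity on $\R$. For $h<H$ and $v\in\R^{\mathbb W_h}$, define a function on $\mathbb F_h$ by
\[
[E_hv](x,\omega)=[J_{h+1}v(x,\cdot)](\omega)-[J_h(v|_{e_h})](x,\omega).
\]
If $v=g|_{e_{h+1}}$ with $g\in\calV_h$, both terms equal $g(x,\omega)$. Hence $E_h$ vanishes on $L_h$, and $E_h=E_hN_h$.

Each of the two terms has $\Pi$-norm at most $\Lambda\sqrt{O_h}\,\|v\|$. For the first, sum or maximize over $x$ and use Cauchy--Schwarz. For the second, use $\|v|_{e_h}\|\le\sqrt{O_h}\,\|v\|$ when $h\ge1$, and $v|_{e_0}=v$ when $h=0$. Therefore
\begin{equation}\label{eq:E}
\|E_hv\|_\Pi\le2\Lambda\sqrt{O_h}\,\|N_hv\| .
\end{equation}

Define functions $F_h$ on $\bbH_H$ by $F_h(\tau,\cdot)=J_h(P(\tau,\cdot)|_{e_h})$ for $\tau\in\bbH_h$. Then $F_H=P$, and $F_0=c\Ps$ for a scalar $c$ because $\calV_0$ is spanned by $\Ps$. Moreover,
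\[
(F_{h+1}-F_h)(\tau,\cdot)=Q_hP(\tau)\,E_hy^P(\tau),\qquad\tau\in\bbH_h .
\]
By \eqref{eq:E}, $\|F_{h+1}-F_h\|_\Pi\le2\Lambda\sqrt W\Res_h(P)$. Summing gives $\|P-c\Ps\|_\Pi\le2\Lambda\sqrt W\sum_h\Res_h(P)$. Both $P$ and $\Ps$ have total mass one under any policy, so $|1-c|\le\|P-c\Ps\|_\Pi$. The triangle inequality finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}

Appendix~\ref{app:cal} proves the calibration lemma, and Appendix~\ref{app:mart} records a martingale inequality. Appendix~\ref{app:bayes} bounds the Bayes risk. Appendix~\ref{app:main} removes the prior.

\subsection{Proof of Lemma~\ref{lem:cal}}\label{app:cal}

Define
\[
Z_k=2I+\sum_{i\le k}(f_i-z_i)f_i^\top,\qquad
\Psi_k=\tr(Z_kU_k^{-1}Z_k^\top),\qquad
\Gamma=\E\log\det(U_n/2).
\]

\textbf{Upper bound on the potential.} We have $\Psi_0=2D$. The matrix $U_k$ is $\calE_{k-1}$-measurable and $U_k\succeq U_{k-1}$. Given $\calE_{k-1}$, the vector $f_k-z_k$ has mean zero and second moment at most one. Hence
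\[
\E[\Psi_k\mid\calE_{k-1}]\le\Psi_{k-1}+\|f_k\|^2_{U_k^{-1}} .
\]
The matrix determinant lemma gives
\begin{equation}\label{eq:det}
\|f_k\|^2_{U_k^{-1}}=1-\frac{\det U_{k-1}}{\det U_k}\le\log\frac{\det U_k}{\det U_{k-1}} .
\end{equation}
Thus $\E\Psi_n\le2D+\Gamma$.

\textbf{Lower bound on the potential.} Expanding $\|Z_nU_n^{-1/2}-NU_n^{1/2}\|_F^2\ge0$ gives
\[
\Psi_n\ge2\tr(NZ_n)-\tr(NU_n)=2\tr N+R-2\sum_kf_k^\top Nz_k .
\]
The last sum has mean zero by hypothesis, and $\tr N\ge D-r$. Comparing the two bounds cancels $D$ and leaves
\begin{equation}\label{eq:R1}
\E R\le2r+\Gamma .
\end{equation}

\textbf{Bounding the determinant.} Write $U_n/2$ in blocks according to $L\oplus L^\perp$. By Fischer's inequality, its determinant is at most the product of the determinants of the diagonal blocks. The block on $L$ has at most $r$ eigenvalues, each at most $1+n$. The block on $L^\perp$ is the identity plus a positive semidefinite matrix of trace $R/2$. So
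\begin{equation}\label{eq:R2}
\Gamma\le r\log(1+n)+\tfrac12\E R .
\end{equation}
Together, \eqref{eq:R1} and \eqref{eq:R2} give $\Gamma\le2r+2r\log(1+n)=\rho/2$ and $\E R\le\rho$.

Finally, $\|f_k\|\le1$ implies $U_k\preceq\frac32U_{k-1}$. By \eqref{eq:det}, the third quantity in the lemma is at most $\frac32\Gamma\le\rho$.\qed

\subsection{A maximal inequality for vector martingales}\label{app:mart}

The following is a form of the inequality of \citet{Pinelis}.

\begin{lemma}\label{lem:mart}
For $i=1,\dots,T$, let $(\xi_k^i)_{k\le n}$ be martingale differences in a Euclidean space with $\|\xi_k^i\|\le B$. Let $v^i$ be the sum over $k$ of their conditional second moments. There is a random variable $\zeta\ge0$ with $\E\zeta\le\log(3T)$ such that
\[
\Big\|\sum_k\xi_k^i\Big\|\le\frac{2v^i}B+B\zeta\qquad\text{for all }i .
\]
\end{lemma}
\begin{proof}
Scale so that $B=1$. The Hessian of $\varphi(u)=\cosh\|u\|$ has eigenvalues $\cosh\|u\|$ and $\sinh\|u\|/\|u\|$, so it is at most $\varphi(u)I$. Within distance one of $u$, the function $\varphi$ is at most $e\varphi(u)$. Taylor's formula gives, for $\|\xi\|\le1$,
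\[
\varphi(u+\xi)\le\varphi(u)(1+2\|\xi\|^2)+\nabla\varphi(u)^\top\xi .
\]
Taking conditional expectations step by step yields $\E[\varphi(\sum_k\xi_k^i)e^{-2v^i}]\le1$. Let $\zeta=\max_i(\|\sum_k\xi_k^i\|-2v^i)_+$. Since $e^t\le2\cosh t$, we have $\E e^\zeta\le1+2T$. Apply Jensen's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

By Lemma~\ref{lem:res}, it suffices to prove, for each $h$, that
\begin{equation}\label{eq:goal}
\E\Res_h(\bar P)\le n^{-1/2}\min\big\{2\rho,\ 45\sqrt{\rho q}+2\rho\sqrt\Delta\big\}.
\end{equation}
Fix $h$ and drop it from the notation. Sums over $\tau$ range over $\bbH_h$. By linearity,
\begin{equation}\label{eq:lin}
\Res(\bar P)=\max_\pi\frac1n\sum_\tau\pi(\tau)\Big\|N\sum_kP_k(\tau)y_k(\tau)\Big\| .
\end{equation}

\textbf{Step 1: exploration.} Let $\calF_k$ be generated by all trajectories in rounds $1,\dots,k$. Let $z_k\in\R^{\mathbb W_h}$ be the indicator vector of the extended window that follows $\tau_k$, and let $f_k=y_k(\tau_k)$. Given $\calF_{k-1}$, this episode has the law of an episode in the model $P_k$. Given also $\Ps$, it has the law of an episode in $\Ps$. Therefore
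\begin{equation}\label{eq:cent}
\begin{gathered}
\E[z_k\mid\calF_{k-1},\tau_k]=f_k,\qquad
\E[f_kf_k^\top\mid\calF_{k-1}]=\Sigma_k(\pi_k),\\
\E[Nz_k\mid\Ps,\calF_{k-1},\tau_k]=0 .
\end{gathered}
\end{equation}
So Lemma~\ref{lem:cal} applies with $\calE_{k-1}=\sigma(\calF_{k-1},\tau_k)$ and $\calE_n=\calF_n$. Define
\[
C_k=I/n+\Sigma_k(\pi_k),\qquad
a_k=\max_\pi\tr(C_k^{-1}\Sigma_k(\pi)),\qquad
b_k=\max_\pi\tr(U_{k-1}^{-1}\Sigma_k(\pi)).
\]
We claim that
\begin{equation}\label{eq:ab}
\E\sum_kb_k\le2\rho,\qquad\E\sum_ka_k\le9n\rho .
\end{equation}
The policy $\pi_k$ gives weight $1/2$ to a maximizer in the definition of $b_k$. Hence $b_k\le2\E[\|f_k\|^2_{U_{k-1}^{-1}}\mid\calF_{k-1}]$, and Lemma~\ref{lem:cal} gives the first claim.

For the second, let $\Sigma^\circ$ be the value of $\Sigma_k$ at the chosen maximizer of the log-determinant, and let $M=(I/n+\Sigma^\circ)^{-1}\Sigma^\circ$. First-order optimality over the convex set of policies gives $\tr((I/n+\Sigma^\circ)^{-1}\Sigma_k(\pi))\le\tr M$ for all $\pi$. Since $C_k\succeq\frac12(I/n+\Sigma^\circ)$, it follows that $a_k\le2\tr M$.

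Put $T=2U_{k-1}^{-1}$, so that $0\prec T\preceq I$. Using $M\preceq I$, $M\preceq n\Sigma^\circ$ and $1-t\le-\log t$, we get
\[
\tr M=\tr(M(I-T))+\tr(MT)\le\tr(I-T)+n\tr(\Sigma^\circ T)\le\log\det(U_n/2)+2nb_k .
\]
Thus $\E\sum_ka_k\le n\rho+8n\rho$, which proves \eqref{eq:ab}.

\textbf{Step 2: a bound for each forecast separately.} We have $\|NU_{k-1}N\|_{\mathrm{op}}\le2+R$. So every vector $v$ satisfies $\|Nv\|^2\le(2+R)\|v\|^2_{U_{k-1}^{-1}}$.

Suppose weights $0\le w_k(\tau)\le P_k(\tau)$ satisfy $\sum_\tau\pi(\tau)w_k(\tau)\le t$ for all $\pi$ and $k$, where $t$ is a constant. By Cauchy--Schwarz,
\[
\sum_\tau\pi(\tau)w_k(\tau)\|Ny_k(\tau)\|\le\sqrt{t(2+R)b_k}\,.
\]
Apply Cauchy--Schwarz again, to the average over $k$ and to the expectation. Since $2+\E R\le2\rho$, \eqref{eq:ab} gives
\begin{equation}\label{eq:crude}
\E\max_\pi\frac1n\sum_k\sum_\tau\pi(\tau)w_k(\tau)\|Ny_k(\tau)\|\le2\rho\sqrt{t/n}\,.
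\end{equation}
The choice $w_k=P_k$, $t=1$ proves the first bound in \eqref{eq:goal}.

For the second bound, split $P_k(\tau)=\min\{P_k(\tau),P_1(\tau)\}+(P_k(\tau)-P_1(\tau))_+$ in \eqref{eq:lin}. Both $P_k$ and $P_1$ lie in the convex hull of the support of $\mu$, so $\|P_k-P_1\|_\Pi\le\Delta$. By \eqref{eq:crude} with $t=\Delta$, the positive parts contribute at most $2\rho\sqrt{\Delta/n}$.

For $\tau$ with $P_1(\tau)>0$, define the $\calF_{k-1}$-measurable vector
\[
v_k^\tau=\min\{1,P_k(\tau)/P_1(\tau)\}\,y_k(\tau).
\]
It remains to show that
\begin{equation}\label{eq:remain}
\E\max_\pi\frac1n\sum_{\tau:P_1(\tau)>0}\pi(\tau)P_1(\tau)\Big\|N\sum_kv_k^\tau\Big\|\le45\sqrt{\rho q/n}\,.
\end{equation}

\textbf{Step 3: cancellation between forecasts.} Let $B=4\sqrt{\rho n/q}$, and set
\[
s_k^\tau=\|v_k^\tau\|^2_{C_k^{-1}},\qquad s^\tau=\sum_ks_k^\tau,\qquad
\phi_k^\tau=f_k^\top C_k^{-1}v_k^\tau,\qquad
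\psi_k^\tau=\phi_k^\tau\,\mathbf 1\{|\phi_k^\tau|\le B\}.
\]
Write $\E_k=\E[\,\cdot\mid\calF_{k-1}]$. By \eqref{eq:cent},
\[
\E_k[\phi_k^\tau z_k]=v_k^\tau-\tfrac1nC_k^{-1}v_k^\tau,\qquad\E_k[(\phi_k^\tau)^2]\le s_k^\tau .
\]
Decompose
\begin{equation}\label{eq:three}
N\sum_kv_k^\tau
=N\sum_k\big(v_k^\tau-\E_k[\psi_k^\tau z_k]\big)
-N\sum_k\big(\psi_k^\tau z_k-\E_k[\psi_k^\tau z_k]\big)
+\sum_k\psi_k^\tau Nz_k .
\end{equation}
We bound the three terms for all $\tau$ at once. Each $\zeta_j$ below comes from Lemma~\ref{lem:mart}, does not depend on $\tau$, and has mean at most $q$. In the first two terms we discard $N$, which is a contraction.

\emph{First term.} Since $C_k\succeq I/n$, we have $\|\frac1nC_k^{-1}v_k^\tau\|\le\sqrt{s_k^\tau/n}$. Truncation changes the mean by at most $\E_k[(\phi_k^\tau)^2]/B\le s_k^\tau/B$ in norm. The term therefore has norm at most
\[
\sqrt{s^\tau}+s^\tau/B\le2s^\tau/B+B .
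\]

\emph{Second term.} The summands are martingale differences for $(\calF_k)$. They have norm at most $2B$ and conditional second moment at most $s_k^\tau$. By Lemma~\ref{lem:mart}, the term has norm at most $s^\tau/B+2B\zeta_1$.

\emph{Third term.} By \eqref{eq:cent}, the summands are martingale differences when the $k$th is conditioned on $(\Ps,\calF_{k-1},\tau_k)$. This information determines $\psi_k^\tau$. Lemma~\ref{lem:mart} bounds the norm of the term by $\frac2B\sum_k(\psi_k^\tau)^2+B\zeta_2$.

The variables $u_k=(\psi_k^\tau/B)^2$ lie in $[0,1]$ and satisfy $\E_ku_k^2\le\E_ku_k\le s_k^\tau/B^2$. Applying Lemma~\ref{lem:mart} to $u_k-\E_ku_k$ gives $\sum_ku_k\le3s^\tau/B^2+\zeta_3$. So the third term has norm at most $6s^\tau/B+B\zeta_2+2B\zeta_3$.

Put $\zeta=1+2\zeta_1+\zeta_2+2\zeta_3$, so that $\E\zeta\le6q$. Adding the three bounds in \eqref{eq:three} gives
\[
\Big\|N\sum_kv_k^\tau\Big\|\le9s^\tau/B+B\zeta\qquad\text{for all }\tau .
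\]
Now $P_1(\tau)s_k^\tau\le P_k(\tau)\|y_k(\tau)\|^2_{C_k^{-1}}$. Hence every policy satisfies $\sum_\tau\pi(\tau)P_1(\tau)s^\tau\le\sum_ka_k$, as well as $\sum_\tau\pi(\tau)P_1(\tau)=1$. By \eqref{eq:ab}, the left side of \eqref{eq:remain} is at most
\[
\frac{81\rho}B+\frac{6qB}n\le45\sqrt{\rho q/n}\,.
\]
This proves \eqref{eq:remain}, and with it the proposition.\qed

\subsection{From Bayes risk to a worst-case guarantee}\label{app:main}

Let $\Theta'\subset\Theta$ be nonempty with diameter at most $\Delta\le2$. By Proposition~\ref{prop:bayes}, there is
\[
n(\Delta)=\tO\left(r\Lambda^2WH^2\left(\frac{\min\{r,H\}}{\Delta^2}+\frac r\Delta\right)\right)
\]
such that Algorithm~1 has Bayes risk at most $\Delta/96$ for every finitely supported prior on $\Theta'$. Round its output to a fixed finite $\Delta/96$-net of the set of all models. The Bayes risk is then at most $\Delta/48$.

\textbf{Removing the prior.} A pure strategy for $Hn(\Delta)$ episodes assigns a deterministic policy to each record of earlier episodes, and a point of the net to each complete record. There are finitely many pure strategies, and the rounded algorithm is a mixture of them.

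By von Neumann's minimax theorem, every finite subset of $\Theta'$ admits a mixed strategy with expected error at most $\Delta/48$ on each of its members. For a fixed model, this requirement defines a closed subset of the compact simplex of mixed strategies. By the finite intersection property, one mixed strategy meets it on all of $\Theta'$.

\textbf{Halving the diameter.} Suppose $\Ps\in\Theta'$. By Markov's inequality, this strategy has error at most $\Delta/12$ with probability at least $3/4$. Run it independently $\lceil8\log(1/\delta')\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta'$, more than half of the outputs are within $\Delta/12$ of $\Ps$.

Select an output $\tilde P$ that is within $\Delta/6$ of more than half of the outputs. On the event above, such an output exists. It is within $\Delta/4$ of $\Ps$, because two majorities intersect. The set
\[
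\{P\in\Theta':\|P-\tilde P\|_\Pi\le\Delta/4\}
\]
then contains $\Ps$ and has diameter at most $\Delta/2$. If no output can be selected or this set is empty, the learner stops with an arbitrary answer.

Start from $\Theta'=\Theta$ and $\Delta=2$. Perform $J=\lceil\log_2(2/\eps)\rceil$ halvings with $\delta'=\delta/J$, and return any member of the final set. With probability at least $1-\delta$, it is within $\eps$ of $\Ps$. Every halving has $\Delta>\eps$ and uses $Hn(\Delta)\lceil8\log(J/\delta)\rceil$ episodes. Summing proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The construction}

Let $b\ge1$ be the largest integer with $(4b+12)2^b\le S$. Set
\[
\ell=b+\lceil\log_2(b+2)\rceil,\qquad m=\ell+2,\qquad b'=b+\lceil2\log_2(1/\alpha)\rceil .
\]
An episode has $b+b'$ blocks, each made of $m$ observations followed by one binary action. It ends with $m$ more observations. Thus $H=(b+b')(m+1)+m$, which satisfies the stated bound, and $Q_A=2$. Put
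\[
p=\frac1{2H},\qquad\gamma=4H\alpha\,2^{-b/2},\qquad\eta=6\eps\le\frac14 .
\]
If $c$ is small enough, then $\alpha\le c/\log^3S$ implies $\alpha\le1/(4H(b+1))$. In particular $\gamma\le1$. We also have $2^{-b'}\le\gamma^2$.

The family is indexed by a secret $(i^\star,\kappa^\star)\in\{0,1\}^b\times\{0,1\}^{b'}$. We call the first $b$ actions the \emph{index} and the other $b'$ the \emph{key}. An observation consists of a symbol in $\{0,1,*,\#\}$ and an echo bit. The echo equals the preceding variable if that was an action, and is zero otherwise. The hidden state is either \emph{live} or \emph{dead}, and it starts live.

\textbf{Live states.} At an observation step, a live state \emph{exits} with probability $p$. Otherwise it emits $*$ and stays live. It then changes only if the preceding variable was an action, as follows.
\begin{itemize}
\item After each of the first $b-1$ actions, it becomes the string of actions taken so far. Initially it is the empty string.
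\item After action $b$, it becomes a pair $(\sigma,u)\in\{0,1\}\times\{0,1\}^b$. The string $u$ is uniform and independent of $\sigma$. The probability that $\sigma=0$ is $1/2+\eta$ if the index equals $i^\star$, and $1/2$ otherwise.
\item After action $b+j$, the bit $\sigma$ is redrawn uniformly if the action differs from $\kappa_j^\star$.
\end{itemize}
At the second of the final $m$ observations, a live state exits with probability one. We call this the \emph{final exit}. Exactly $\ell$ steps follow it, and the state spaces at those steps contain no live states.

\textbf{Exits.} An exiting state emits $\#$ and draws a message. A string of actions sends itself. At the final exit, $(\sigma,u)$ also sends itself. At any earlier exit, $(\sigma,u)$ sends one of the following, each with probability $1/2$:
\begin{enumerate}
\item[(a)] the pair $(j,u\oplus\sigma\mathbf e_j)$, where $j$ is uniform on $\{0,\dots,b\}$, $\mathbf e_0=0$, and $\mathbf e_1,\dots,\mathbf e_b$ are the unit vectors;
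\item[(b)] one bit, equal to $\sigma$ with probability $(1+\gamma)/2$.
\end{enumerate}
At each step there are at most $(b+1)2^b+2\le2^\ell$ possible messages. Encode them injectively in $\{0,1\}^\ell$. The code of the message becomes the new, dead, state.

\textbf{Dead states.} A dead state is a binary string whose length is the smaller of $\ell$ and the number of observations remaining. At an observation step it emits and deletes its first bit, and appends a zero if needed to have the right length.

\textbf{Reward.} The reward is one if the final exit occurs and its message has $\sigma=0$. It is zero otherwise. This is a function of the observables.

\textbf{Information structure.} Put $\Idag_0=\emptyset$. At an observation step $h$, introduce three system variables in this order:
\begin{itemize}
\item an unobserved emission $\tilde x_h$, with parents $\Idag_{h-1}$;
\item the unobserved new state $s_h$, with parents $\Idag_{h-1}$ and $\tilde x_h$;
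\item the observed copy $x_h$ of $\tilde x_h$.
\end{itemize}
Set $\Idag_h=\{s_h\}$ at observation steps $h<H$, $\Idag_h=\{s_{h-1},x_h\}$ at action steps, and $\Idag_H=\emptyset$. The information sets of the actions may be any sets of earlier observables.

Once edges into actions are deleted, every edge from a variable up to $x_h$ to a later variable starts in $\Idag_h$. So $\Idag_h$ is a $d$-separator. No separator has fewer variables: the empty set fails for $1\le h<H$, and at an action step a separator must contain $x_h$, which does not suffice alone. Finally,
\[
|\mathbb I_h^\dagger|\le2(2^{b+1}+2^\ell)\le(4b+12)2^b\le S .
\]

\subsection{The revealing condition}

Let $M$ be the matrix of message probabilities for an early exit from $(\sigma,u)$, with one column for each state. Write $M^\top M$ as the sum of the Gram matrices of the rows of types (a) and (b). Both are invariant under translations of $\{0,1\}^{b+1}$. They are therefore diagonal in the basis of characters
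\[
\chi_{t,T}(\sigma,u)=(-1)^{t\sigma+\sum_{i\in T}u_i},\qquad t\in\{0,1\},\ T\subset\{1,\dots,b\}.
\]
The $(j,v)$ coordinate of $M\chi_{t,T}$ is
\[
\frac{\chi_{0,T}(0,v)}{2(b+1)}\Big(1+(-1)^{t+\mathbf 1\{j\in T\}}\Big).
\]
Since $\|\chi_{t,T}\|^2=2^{b+1}$, the rows of type (a) contribute the eigenvalue
\[
\frac{\#\{j:\mathbf 1\{j\in T\}=t\}}{2(b+1)^2}.
\]
This is at least $1/(2(b+1)^2)$ unless $t=1$ and $T=\emptyset$. For that character, the two coordinates of type (b) are $\pm2^b\gamma/2$, and they contribute the eigenvalue $2^b\gamma^2/4$. Hence
\[
\sigma_{\min}(pM)\ge\min\left\{\frac1{4H(b+1)},\ \frac{2^{b/2}\gamma}{4H}\right\}\ge\alpha .
\]

Now consider $G_h$ for $1\le h<H$. Its window contains at most one action. Keep only the rows in which that action, if present, is zero and the first symbol is not $*$. Deleting rows cannot increase the least singular value.

The window contains at least $\ell+1$ observations or reaches the end of the episode. It therefore displays the whole of a dead state, or the whole message of an immediate exit. Rows whose first symbol is a bit receive mass only from dead states. Their nonzero part is a permutation matrix. Rows whose first symbol is $\#$ receive mass only from live states. Their nonzero part is $pI$, $pM$ or $I$, up to the order of the rows, depending on the step.

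If $h$ is an action step, the first echo bit separates two copies of this block-diagonal matrix, one for each value of $x_h$. Since $p\ge\alpha$, we get $\sigma_{|\mathbb I_h^\dagger|}(G_h)\ge\alpha$ in all cases. The matrix $G_H$ is the scalar $1$.

\subsection{The information bound}

The probability $s$ of reaching the final exit depends on neither the policy nor the secret, and $s\ge(1-p)^H\ge1/2$. Before an exit, the observations are determined by the actions. So, conditional on reaching the final exit, a policy $\pi$ induces a law $\nu_\pi$ on index--key pairs that does not depend on the secret. Its value is
\[
s\big(\tfrac12+\eta\,\nu_\pi(i^\star,\kappa^\star)\big).
\]
Playing the secret is optimal, and is allowed by any information sets. As $s\eta\ge3\eps$, an $\eps$-optimal policy has $\nu_\pi(i^\star,\kappa^\star)\ge2/3$. No policy meets this condition for two different secrets.

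Let $P_0$ be the model obtained by setting $\eta=0$. It does not depend on the secret. An episode under $P_0$ and an episode under a member of the family can differ only in the conditional law of the message.

Messages of type (a) are uniform in both, because $u$ is uniform and independent of $\sigma$. A message of type (b) has bias at most $\gamma\eta$, and has none unless the index is $i^\star$. In the final message, $\sigma$ has bias $\eta$ if both index and key are correct, and has none otherwise. For $|t|\le1/4$,
\[
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12+t)\big)=-\tfrac12\log(1-4t^2)\le4t^2 .
\]
Consider the divergence from the law of all $K$ episodes under $P_0$ to their law under a given secret. By the chain rule, its average over uniform secrets is at most
\[
4K\eta^2\big(\gamma^22^{-b}+2^{-b-b'}\big)\le8K\eta^2\gamma^22^{-b}.
\]

The success events for different secrets are disjoint. Their average probability under $P_0$ is thus at most $2^{-b-b'}\le1/4$. Each has probability at least $3/4$ under its own secret. Pinsker's and Jensen's inequalities give $1/2\le(4K\eta^2\gamma^22^{-b})^{1/2}$. Therefore
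\[
K\ge\frac{2^b}{16\eta^2\gamma^2}=\frac{4^b}{9216\,H^2\alpha^2\eps^2}.
\]
By the maximality of $b$, we have $2^b>S/(8b+32)$, while $b\le\log_2S$. This proves Theorem~\ref{thm:lower}.\qed

\end{document}
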